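\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Par}{\operatorname{Par}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1.}\ }

\title{Sharp Capacity Bounds for Hyperbolic Neural Network\\ Representations of Latent Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a ReLU hyperbolic neural network (HNN) must be to embed a latent tree on $N$ points with distortion close to $1$. For unweighted trees, on pointclouds of fixed dimension and polynomial aspect ratio, the optimal number of parameters is $\Theta(\sqrt{N\log N})$. It is attained at constant hidden width, and it does not depend on the distortion or on the height of the tree. The earlier capacity theorem of Kratsios, Hong and S\'aez de Oc\'ariz Borde used polynomially more than $N$ parameters, and classical interpolation uses $O(N)$. For weighted trees on pointclouds in $\R^n$ of aspect ratio $\Delta$, the optimum at accuracy $\eps$ is $\Theta(\min\{N,\,n+\log\Delta+\sqrt{N\log(N/\eps)}\})$, provided that the allowed ratio $\rho$ of edge weights lies between $2$ and $2^{\sqrt{N/\log N}}$. For larger $\rho$ a further obstruction appears, and our bounds match up to a factor $O(\log^2N)$. The lower bounds hold for every curvature and every embedding dimension. We also find the optimal trade-off between depth and parameters.
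\end{abstract}

\noindent\textbf{Keywords:} Hyperbolic Neural Networks, Metric Embeddings, Latent Trees, Memorization, Lower Bounds.

\noindent\textbf{MSC (2020):} 68T07, 30L05, 68R12, 05C05.

\section{Introduction}

Hierarchical data are naturally described by trees, and trees fit poorly into low-dimensional Euclidean spaces. The hyperbolic plane has no such defect: once its curvature is negative enough, it contains any given finite weighted tree with distortion arbitrarily close to $1$ \cite{Sarkar}. This fact motivates hyperbolic representation learning \cite{NK,Sala} and the hyperbolic neural networks (HNNs) of \cite{Ganea}; see \cite{Alvarado} for a recent survey. The curvature needed for such embeddings, and the sample complexity of learning with them, are studied in \cite{Sala,RV}. Our subject is the size of the network that computes the embedding.

Kratsios, Hong and S\'aez de Oc\'ariz Borde \cite{KHS} proved that an HNN can embed any latent tree on $N$ points of $\R^n$ almost isometrically, with a size that does not depend on the distortion. Their Table~1 gives width $O(nN)$, depth $\widetilde O(N^{3/2})$ and $\widetilde O(N^{7/2})$ parameters; their introduction announces $\widetilde O(N^2)$. The proof selects an embedding and then memorizes its $N$ values. Classical interpolation \cite{Zhang} reduces the cost of that step to $O(N)$, and this is optimal for arbitrary real labels; see \cite{Siegel}.

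Labels with few bits can be memorized more cheaply \cite{Park,Vardi,YY}. On well-separated inputs, $O(\sqrt{Nb})$ parameters suffice for labels of $b$ bits when $\log N\le b\le N$ \cite{YY}. However, the fixed-point coordinates of a tree embedding need a number of bits that grows linearly with the height of the tree and with the inverse accuracy \cite{Sala}. For tall trees or high accuracy, memorizing them in this way gives nothing better than $O(N)$. We know of no earlier sublinear bound valid for all unweighted trees, and of no earlier lower bound on the size of an HNN that embeds a tree.

We give upper and lower bounds that match up to absolute constants, except in one window of extremely unbalanced edge weights. Our networks do not store the embedding. We choose an embedding whose tangent coordinates evolve \emph{affinely}, in a five-dimensional state space, as one walks around the tree. The network stores about $\sqrt N$ exact states of this walk and recomputes the others from a short description of the steps. The required precision then affects the values of the weights but not their number. For the converse we count the metrics that small HNNs can realize, uniformly in the curvature and the embedding dimension. A separate algebraic argument shows that edge weights on many different scales are far more expensive than their description length suggests.

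\paragraph{Outline}
Sections~\ref{s:model} and~\ref{s:trees} fix the network model and the embedding problem. Section~\ref{s:results} states the lower bounds, the upper bounds and their consequences. Section~\ref{s:proofs} contains the proofs, with credit for the techniques we borrow, and Section~\ref{s:conclusion} concludes. We write $\log=\log_2$ and $\ln=\log_e$. Implied constants, and the constants $C,C_0$, are absolute unless a subscript says otherwise.

\section{The Hyperbolic Neural Network Model}\label{s:model}

\subsection{The Geometry of the Hyperbolic Spaces}

Let $\Hy^d=\{x\in\R^{d+1}:x_{d+1}^2=1+\sum_{i\le d}x_i^2,\ x_{d+1}>0\}$, with pole $o=(0,\dots,0,1)$. For $\kappa<0$ put $\tau=\sqrt{|\kappa|}$. The space $\Hy^d_\kappa$ is $\Hy^d$ with the metric
\[
d_\kappa(x,y)=\tau^{-1}\operatorname{arcosh}\Big(x_{d+1}y_{d+1}-\sum_{i\le d}x_iy_i\Big).
\]
Let $E:\R^d\to\Hy^d$ be the exponential map at $o$ for curvature $-1$, and set $D(z,z')=d_{-1}(E(z),E(z'))$. If $z,z'$ have norms $r,r'$ and make an angle $\phi$, the law of cosines reads
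\begin{equation}\label{eq:cos}
\begin{aligned}
\cosh D(z,z')&=\cosh r\cosh r'-\sinh r\sinh r'\cos\phi\\
&=\cosh(r-r')+2\sinh r\sinh r'\sin^2(\phi/2).
\end{aligned}
\end{equation}
We also use Gromov hyperbolicity \cite[Chapter III.H.1]{BH}: there is a constant $C_0$, independent of $d$, such that for all $z_1,\dots,z_4$,
\begin{equation}\label{eq:four}
D(z_1,z_2)+D(z_3,z_4)\le\max\{D(z_1,z_3)+D(z_2,z_4),\,D(z_2,z_3)+D(z_1,z_4)\}+C_0 .
\end{equation}

\subsection{Hyperbolic Neural Networks}

For $c\in\Hy^m$, let $\Psi_c:\R^m\to\Hy^m$ be the bijection that regards a vector as tangent at $o$, transports it parallelly to $c$, and applies $\exp_c$. The following is the model of \cite{KHS}.

\begin{definition}\label{def:hnn}
An HNN is a map $f:\R^n\to\Hy^d$ given by $x^{(0)}=\Psi_{c^{(0)}}(x)$ and
\begin{align*}
x^{(i)}&=\Psi_{c^{(i)}}\Big(\operatorname{ReLU}\bullet\big(A^{(i)}\Psi_{c^{(i-1)}}^{-1}(x^{(i-1)})+b^{(i)}\big)\Big),\qquad i=1,\dots,I,\\
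f(x)&=\Psi_{c^{(I+1)}}\Big(A^{(I+1)}\big(\Psi_{c^{(I)}}^{-1}(x^{(I)})+b^{(I+1)}\big)\Big),
\end{align*}
where $\bullet$ denotes componentwise application. Its \emph{depth} is $I+1$. Its \emph{hidden width} is the largest dimension of the spaces containing $x^{(1)},\dots,x^{(I)}$. Its number of parameters $\Par(f)$ is the number of non-zero entries in all the $A^{(i)},b^{(i)},c^{(i)}$.
\end{definition}

Consecutive charts cancel, as noted for a common base point in \cite{KHS,Alvarado}. Call the number of non-zero weights and biases of a ReLU multi-layer perceptron (MLP) its \emph{size}.

\begin{lem}[Reduction to MLPs]\label{lem:mlp}
For every HNN $f$ there is an MLP $g$ of the same depth and of size at most $2\Par(f)$ such that $d_\kappa(f(x),f(x'))=D(g(x),g(x'))/\tau$ for all $x,x'$ and $\kappa$. Conversely, if $g$ is an MLP of size $Q$ and depth $L\ge2$ with zero output bias, then $E\circ g$ is an HNN with the same hidden width and depth and with $Q+L+1$ parameters.
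\end{lem}
\begin{proof}
After cancellation, $f=\Psi_{c^{(I+1)}}\circ g$ for an MLP $g$. Its output bias $A^{(I+1)}b^{(I+1)}$ has no more non-zero entries than $A^{(I+1)}$. Moreover $\Psi_c$ is $E$ followed by the isometric translation along the geodesic from $o$ to $c$. For the converse, take every $c^{(i)}$ to be the pole.
\end{proof}

\section{Representation Learning with Latent Tree Structures}\label{s:trees}

A \emph{pointcloud} is a set $V\subset\R^n$ of $N\ge2$ points. Its \emph{aspect ratio} is the largest Euclidean distance between two of its points divided by the smallest non-zero one. A \emph{latent tree} $\T$ on $V$ is a tree with vertex set $V$ and positive edge weights, and $d_\T$ is its path metric. We write $w_{\min}$ for the least weight and $k$ for the larger of $2$ and the maximum degree. The \emph{weight ratio} is the largest weight divided by $w_{\min}$. The tree is \emph{combinatorial} if all weights equal $1$.

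For $\lambda=1+\eps>1$, a map $f$ into $\Hy^d_\kappa$ is a \emph{$\lambda$-embedding} of $\T$ if
\[
\lambda^{-1}d_\T(u,v)\le d_\kappa(f(u),f(v))\le\lambda\,d_\T(u,v)\qquad\text{for all }u,v\in V.
\]
Fix $N,n,\Delta,\lambda$ and $d\ge2$. The \emph{cost} of a class of trees is the least $P$ with the following property: every tree of the class, on every $N$-point pointcloud in $\R^n$ of aspect ratio at most $\Delta$, is $\lambda$-embedded into some $\Hy^d_\kappa$ by an HNN with at most $P$ parameters. The architecture and the curvature may depend on the tree.

\section{Graph Representation Learning Results}\label{s:results}

\subsection{Lower-Bounds on the Complexity of HNN Embeddings}

\begin{thm}[No Smaller HNN Suffices]\label{thm:lower}
Let $0<\eps\le1/100$ and $\Delta\ge N$. For every $d\ge2$, each class below has cost $\Omega(\min\{N,\ n+\log\Delta+S\})$.
\begin{itemize}
\item[(a)] Combinatorial trees, with $S=\sqrt{N\log N}$.
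\item[(b)] Trees with weights in $\{1,\dots,W\}$, where $\eps\le1/(8W)$, with $S=\sqrt{N\log(NW)}$.
\item[(c)] Trees of weight ratio at most $\rho$, where $\rho\ge2$, with $S=\sqrt{N\log(N/\eps)}+\log\rho/\log N$.
\end{itemize}
Moreover, combinatorial paths have cost $\Omega(\sqrt{N\log N})$ for every $1<\lambda\le N^{1/4}$.
\end{thm}

The last term in (c) does not come from counting. At fixed accuracy an edge weight is described by $O(\log\log\rho)$ bits, and yet the cost grows almost linearly in $\log\rho$. The reason is that an edge of length $w$ forces the network to produce angles of order $e^{-\tau w}$.

\subsection{Upper-Bounds on the Complexity of HNN Embeddings}

\begin{thm}[Small HNNs Represent Latent Trees]\label{thm:main}
Let $d\ge2$ and $0<\eps\le1$. Let $\T$ be a latent tree of weight ratio $\rho$ on an $N$-point pointcloud in $\R^n$ of aspect ratio at most $\Delta$. For every $\kappa<0$ with
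\begin{equation}\label{eq:curv}
\sqrt{|\kappa|}\ge\frac{8\ln k}{\eps\,w_{\min}},
\end{equation}
there is a $(1+\eps)$-embedding of $\T$ into $\Hy^d_\kappa$ by an HNN of hidden width $O(1)$ whose depth and number of parameters are $O(\min\{N,\ n+\log\Delta+S\})$. Here one may take
\begin{itemize}
\item[(a)] $S=\sqrt{N\log(NW)}$, if all weights lie in $\{w_0,2w_0,\dots,Ww_0\}$ for some $w_0>0$;
\item[(b)] $S=\sqrt{N\log(N/\eps)}+\log N\log\rho$, for arbitrary weights.
\end{itemize}
\end{thm}

The curvature \eqref{eq:curv} has the same order as in Sarkar's construction \cite{Sarkar,Sala}, so the reduction in size is not paid for in curvature. The two theorems combine as follows.

\begin{cor}[Optimal Capacity]\label{cor:sharp}
For $0<\eps\le1/100$, $\Delta\ge N$ and $d\ge2$, the costs are those in Table~\ref{tab}. For every $\rho\ge2$, the bounds of Theorems~\ref{thm:lower}(c) and~\ref{thm:main}(b) differ by a factor $O(\log^2N)$.
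\end{cor}

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Class of trees}&\textbf{Cost, up to absolute constants}\\
\midrule
Combinatorial&$\min\{N,\ n+\log\Delta+\sqrt{N\log N}\}$\\
Weights in $\{1,\dots,W\}$, $\eps\le1/(8W)$&$\min\{N,\ n+\log\Delta+\sqrt{N\log(NW)}\}$\\
Weight ratio at most $\rho$, $2\le\rho\le2^{\sqrt{N/\log N}}$&$\min\{N,\ n+\log\Delta+\sqrt{N\log(N/\eps)}\}$\\
Weight ratio at most $\rho$, $\rho\ge N^N$&$N$\\
\bottomrule
\end{tabular}
\caption{Optimal number of parameters. Each entry is attained at constant hidden width.}\label{tab}
\end{table}

For integer weights the size does not depend on the distortion, just as in \cite{KHS}. For real weights, even in $[1,2]$, letting $\eps\to0$ shows that the best distortion-independent bound is $\Theta(N)$. Finally, depth can be exchanged for parameters at an exact rate.

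\begin{thm}[Depth Versus Parameters]\label{thm:depth}
For each $0<\alpha<1/2$ there is a $C_\alpha\ge1$ with the following property. Let $0<\eps\le1/100$, $d\ge2$, $n\le\sqrt N$, $N\le\Delta\le N^{1/\alpha}$ and $C_\alpha\le L\le N^{1/2-\alpha}$. If only HNNs of depth at most $L$ are allowed, then combinatorial trees have cost $\Theta_\alpha(N/L)$.
\end{thm}

\section{Theoretical Analysis}\label{s:proofs}

\subsection{Proof of the Lower-Bound -- Theorem~\ref{thm:lower}}

Every HNN has at least one parameter, so we may assume that $N$ exceeds a large absolute constant. It suffices to prove the bound $\Omega(\min\{N,a\})$ separately for each summand $a$ in the theorem.

For the summand $n$, let $m=\min\{n,N-1\}$ and $V=\{0,e_1,\dots,e_m\}\cup\{2e_1,\dots,(N-m)e_1\}$, where the $e_i$ are the standard basis vectors. The aspect ratio is at most $N$. An embedding has $f(e_i)\ne f(0)$, so the first $m$ columns of $A^{(1)}$ are non-zero and $\Par(f)\ge m$.

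For the other summands we use integer points on the first coordinate axis. By Lemma~\ref{lem:mlp} it is enough to bound from below the size of an MLP $g:\R\to\R^d$ for which
\[
\mu_{g,\tau}(u,v)=D(g(u),g(v))/\tau
\]
is within a factor $\lambda$ of $d_\T$, for some $\tau>0$. We then say that $g$ embeds $\T$. Throughout, $Q\ge2$ is an upper bound on the size.

We use Warren's theorem \cite{Warren}, in a form that allows zeros \cite[Corollary 2.1]{GJ}:
\begin{equation}\label{eq:warren}
\parbox{0.85\textwidth}{$m$ real polynomials of degree at most $t\ge1$ in $q$ variables realize at most $(8etm)^q$ sign patterns in $\{-,0,+\}^m$.}
\end{equation}

Repeatedly delete from $g$ the hidden and output neurons with no non-zero incoming weight or bias. These vanish identically, and at most $Q$ neurons remain. Inner products of outputs are unchanged, so we may regard $g$ as $\R^Q$-valued, whatever $d$ was. What remains is an acyclic graph with at most $Q$ edges and two sources, the input and the constant $1$. We call this graph, with its output nodes marked, the \emph{wiring}. There are $2^{O(Q\log Q)}$ wirings. Let $\omega\in\R^Q$ list the edge weights. The \emph{type} of $g$ on a finite set $Z\subset\mathbb Z$ consists of its wiring and, for each $t\in Z$, the set of hidden neurons with positive pre-activation at $t$. The next lemma is the standard argument of \cite{GJ,BHLM}.

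\begin{lem}[Types]\label{lem:types}
There are at most $2^{CQ(Q+\log|Z|)}$ types on $Z$, and at most $2^{CQL\log(Q|Z|)}$ among MLPs of depth at most $L$. Given the type and $t\in Z$, each coordinate of $g(t)$ is a fixed integer polynomial in $\omega$ of degree at most $Q$, whose coefficients have absolute sum at most $2^Q\max\{1,|t|\}$.
\end{lem}
\begin{proof}
Fix a wiring and $t$, and declare a set of neurons active. Every pre-activation and output is then a sum, over at most $2^Q$ paths, of the product of the weights on the path times $t$ or $1$. This gives the last claim. Over all $t\in Z$ and all declared sets there are at most $|Z|Q2^Q$ such polynomials. Their signs determine the true active sets, by induction along the graph, so \eqref{eq:warren} gives the first count. For the second, reveal the active sets one layer at a time. Given the earlier layers, the next one is determined by the signs of at most $|Z|Q$ fixed polynomials, and there are at most $L$ layers.
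\end{proof}

Distances are not polynomial in $\omega$, and $\tau$ is unrestricted. We handle both difficulties by rounding the radii and adding four variables.

\begin{lem}[Few Metrics Are Realizable]\label{lem:count}
Let $\delta>0$, let $J\ge1$ be an integer, and let $V=\{1,\dots,N\}$. The pairs $(g,\tau)$ with $\mu_{g,\tau}\le J\delta$ on $V\times V$ can be divided into at most $2^{CQ(Q+\log(NJ))}$ classes, such that within a class the functions $\mu_{g,\tau}$ differ by at most $5\delta$ on $V\times V$. For depth at most $L$, the number of classes is at most $2^{CQL\log(QNJ)}$.
\end{lem}
\begin{proof}
Fix a type on $V$. Put $\eta=\tau\delta$, $r_0=\min_{v\in V}\|g(v)\|$ and $j_v=\lfloor(\|g(v)\|-r_0)/\eta\rfloor$. The triangle inequality gives $0\le j_v\le J$. Shorten $g(v)$ radially to length $\tilde r_v=r_0+j_v\eta$, and let $\widetilde D(u,v)$ be the $D$-distance between the shortened vectors. Then $|\widetilde D(u,v)-\tau\mu_{g,\tau}(u,v)|\le2\eta$.

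Regard $\omega,r_0,\eta$, $X=e^{r_0}$ and $Y=e^\eta$ as $Q+4$ independent variables. The signs of the polynomials $\|g(v)\|^2-(r_0+j\eta)^2$, for $0\le j\le J$, determine $j_v$. For $0\le i\le J+2$ put
\[
F=\cosh\tilde r_u\cosh\tilde r_v-\cosh(i\eta),\quad
G=\sinh\tilde r_u\sinh\tilde r_v\,\langle g(u),g(v)\rangle,\quad
H=\|g(u)\|^2\|g(v)\|^2 .
\]
By \eqref{eq:cos}, the inequality $\widetilde D(u,v)\le i\eta$ is equivalent to $F\sqrt H\le G$ if $H>0$, and to $F\le0$ if $H=0$. It is therefore decided by the signs of $F$, $G$, $H$ and $F^2H-G^2$. For fixed $u,v,j_u,j_v,i$, these four expressions become polynomials of degree $O(Q+J)$ after multiplication by a monomial in the positive quantities $X,Y$.

In all we have $O(N^2J^3)$ polynomials, with $2^{O(Q\log(QNJ))}$ sign patterns by \eqref{eq:warren}. A class consists of a type and a sign pattern. It determines $\lceil\widetilde D(u,v)/\eta\rceil$, and so confines $\mu_{g,\tau}(u,v)$ to an interval of length $5\delta$. Lemma~\ref{lem:types} gives both counts.
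\end{proof}

\paragraph{The terms $\sqrt{N\log N}$, $\sqrt{N\log(NW)}$ and $\sqrt{N\log(N/\eps)}$.}
Suppose that each of the $N!/2$ combinatorial paths on $\{1,\dots,N\}$ has a $\lambda$-embedding of size at most $Q$, where $\lambda\le N^{1/4}$. Choose one for each path, and apply Lemma~\ref{lem:count} with $\delta=1/5$ and $J=5N^2$. If $\T$ and $\T_0$ fall in the same class, every edge $\{u,v\}$ of $\T$ satisfies $d_{\T_0}(u,v)\le\lambda(\lambda+1)\le2\sqrt N$. Listing the vertices of $\T$ in order shows that a class contains at most $N(4\sqrt N)^{N-1}$ paths. Hence there are $2^{\Omega(N\log N)}$ classes. So $Q(Q+\log N)=\Omega(N\log N)$, which gives $Q=\Omega(\sqrt{N\log N})$. If the depth is at most $L$, we obtain instead
\begin{equation}\label{eq:depthlower}
QL\log(QN)=\Omega(N\log N),\qquad\text{and therefore}\qquad Q=\Omega(N/L).
\end{equation}

Next let $W\ge2$ and $\eps\le1/(8W)$. Consider the stars on $\{1,\dots,N\}$ centred at $1$ with integer weights in $[W/2,W]$. There are at least $W^{(N-1)/2}$ of them. A $\lambda$-embedding changes each edge length by at most $1/8$. So, with $\delta=1/10$ and $J=40W$, distinct stars fall in distinct classes, and
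\[
Q\big(Q+\log(NW)\big)=\Omega(N\log W).
\]
For $W\ge N$ this gives $Q=\Omega(\min\{N,\sqrt{N\log(NW)}\})$. For $W<N$ the paths already give that bound. These trees have weight ratio at most $2$, so the choice $W=\lfloor1/(8\eps)\rfloor$ yields the term $\sqrt{N\log(N/\eps)}$ in (c).

\paragraph{The term $\log\Delta$.}
We adapt Siegel's argument for binary interpolation \cite{Siegel}; see also \cite{YY}. The new point is to extract a sign pattern from an embedding. We may assume $\Delta\ge N^4$, since otherwise $\log\Delta=O(\sqrt{N\log N})$.

Put $m=\lfloor(N-8)/2\rfloor$ and $M=\lfloor\Delta/4\rfloor\ge m^2$. For an $m$-element set $I\subset\{1,\dots,M\}$, define a combinatorial tree $\T_I$ as follows. Take the path through $-8,\dots,-1$, and call its ends $a$ and $b$. For each $i\in I$, join $2i-1$ to $a$ and $2i$ to $b$. If $N$ is odd, join $0$ to $a$. The aspect ratio is at most $2M+8\le\Delta$.

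Suppose that $g$ embeds $\T_I$, and put $s=\lambda\tau$. Then $D(g(a),g(b))\ge7\tau/\lambda>6s$. We claim that some function $\chi(z)=\beta_0+\langle\beta,z\rangle+\beta'\|z\|^2$ is positive on the closed $D$-ball of radius $s$ about $g(a)$ and negative on the one about $g(b)$.

If the norms of $g(a)$ and $g(b)$ differ by more than $2s$, a sphere about the origin separates the balls. Otherwise no ray from the origin meets both balls. Indeed, two such points on one ray would be within distance $4s$, and the centres would be within $6s$. In particular neither ball contains the origin. The directions of the rays meeting the two balls then form disjoint closed spherical caps of angular radii less than $\pi/2$. A hyperplane through the origin separates them strictly. This proves the claim.

Thus $\chi(g(2i-1))>0>\chi(g(2i))$ for all $i\in I$. By Lemma~\ref{lem:types}, and by \eqref{eq:warren} in the variables $(\omega,\beta_0,\beta,\beta')$, the functions $\chi\circ g$ have at most $2^{CQ(Q+\log M)}$ sign patterns on $\{1,\dots,2M\}$.

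The real inputs with a given active set form an interval on which $g$ is affine. So $\chi\circ g$ is quadratic on each of at most $2^Q$ intervals, and it changes sign on at most $3\cdot2^Q$ of the pairs $\{2i-1,2i\}$. One pattern therefore serves at most $2^{(Q+2)m}$ sets $I$. There are at least $(M/m)^m\ge M^{m/2}$ sets $I$. If all the $\T_I$ are embedded, then
\[
m\big(\tfrac12\log M-Q-2\big)\le CQ(Q+\log M).
\]
Either $Q+2>\frac14\log M$, or this inequality gives $Q\ge m/(8C)$. Hence $Q=\Omega(\min\{N,\log\Delta\})$.

\paragraph{The term $\log\rho/\log N$.}
\textbf{Overview:} \textit{We build a tree with $m$ widely separated scales. Any embedding has, at each scale, a ratio of angles that is a rational function of $\omega$ and has a prescribed order of magnitude. If $Q\le m/2$, these functions satisfy a polynomial relation with coefficients $\pm1$, which their magnitudes rule out. The use of a small annihilating polynomial against rapidly growing numbers is due to Strassen \cite{Strassen}.}

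Let $m=\min\{\lfloor N/40\rfloor-1,\lfloor\log\rho/(4\log N)\rfloor\}$. If $m<12$ there is nothing to prove. For $i=0,\dots,m$, let $\T_i$ be the complete ternary tree of height $3$, which has $40$ vertices, with all weights equal to $N^{4i}$. Connect these trees by unit edges, and add unit leaves, to get a tree on $\{1,\dots,N\}$. Its weight ratio is at most $\rho$. Suppose that $g$ embeds it and that $Q\le m/2$.

\step{Step 1 -- The curvature is bounded away from zero}
Seen from the image of the root of $\T_0$, the images of two of its three children make an angle of at most $2\pi/3$. The law of cosines gives $\cosh(2\tau/\lambda)\le1+\frac32\sinh^2(\lambda\tau)$, that is, $4\sinh^2(\tau/\lambda)\le3\sinh^2(\lambda\tau)$. If $\tau\le1/2$, then $\sinh(\lambda\tau)\le1.05\lambda\tau$, and we would get $4\le3(1.05)^2\lambda^4<3.5$. So $\tau>1/2$, and $s_i:=\tau N^{4i}\ge N^4/2$ for $i\ge1$.

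\step{Step 2 -- Each scale produces a ratio of angles}
Fix $i\ge1$, and write $s=s_i$ and $r_v=\|g(v)\|$. Two children $u,v$ of a vertex $a$ of $\T_i$ satisfy
\[
D(g(u),g(a))\le1.01s,\qquad1.98s\le D(g(u),g(v))\le2.02s.
\]
Applying \eqref{eq:four} to $g(u),g(v),g(a),0$ gives $\max\{r_u,r_v\}\ge r_a+0.97s-C_0$. Since $s$ is large, at least two children of $a$ are therefore \emph{outward}, meaning that $0.96s\le r_u-r_a\le1.01s$. Choose two outward children $u,v$, and let $\phi_a$ be the angle between $g(u)$ and $g(v)$. By \eqref{eq:cos},
\[
\ln\sin^2(\phi_a/2)=D(g(u),g(v))-r_u-r_v+O(1)\in-2r_a+[-0.04s,\,0.1s]+O(1).
\]
Now let $a$ be an outward child of the root of $\T_i$, and let $a'$ be an outward child of $a$. Both have radius at least $0.96s$, so $\phi_a,\phi_{a'}\in(0,\pi/2)$. On this range $\sin^2\phi$ lies between $2\sin^2(\phi/2)$ and $4\sin^2(\phi/2)$. Hence
\[
\gamma_i:=\ln\frac{\sin^2\phi_a}{\sin^2\phi_{a'}}\in[1.78s_i,\,2.16s_i]+O(1)\subset[s_i,3s_i].
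\]
The squared sine of the angle between $z$ and $z'$ is $1-\langle z,z'\rangle^2/(\|z\|^2\|z'\|^2)$. By Lemma~\ref{lem:types}, it follows that $e^{\gamma_i}=p_i(\omega)/q_i(\omega)$ with $q_i(\omega)\ne0$. Here $p_i,q_i$ are integer polynomials of degree at most $8Q$ whose coefficients have absolute sum $2^{O(N)}$.

\step{Step 3 -- An impossible relation}
For $\nu\in\{0,\dots,N^3-1\}^m$, let $\Pi_\nu=\prod_{i=1}^mp_i^{\nu_i}q_i^{N^3-1-\nu_i}$. These $N^{3m}$ polynomials have degree at most $8QmN^3<N^5$, so together they involve at most $N^{5Q}\le N^{5m/2}$ monomials. The sum of any subfamily has integer coefficients of absolute value $2^{O(N^5)}$. So there are at most $2^{O(N^{5+5m/2})}$ different sums. As $m\ge12$ and $N$ is large, this is less than the number $2^{N^{3m}}$ of subfamilies.

Two of the sums thus coincide, and $\sum_\nu\sigma_\nu\Pi_\nu=0$ with $\sigma_\nu\in\{-1,0,1\}$ not all zero. Evaluating at $\omega$ and dividing by $\prod_iq_i(\omega)^{N^3-1}$ gives $\sum_\nu\sigma_\nu e^{\langle\nu,\gamma\rangle}=0$. However, if $j$ is the last index at which $\nu$ and $\nu'$ differ, then
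\[
|\langle\nu-\nu',\gamma\rangle|\ge s_j-3N^3\sum_{i<j}s_i\ge s_j(1-6/N)\ge1.
\]
Since $\sum_{t\ge1}e^{-t}<1$, the non-zero term of largest modulus exceeds all the others together. This is a contradiction. Hence $Q>m/2$, and the proof of Theorem~\ref{thm:lower} is complete.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

The proof has three steps. We choose an explicit embedding, we develop a way to recompute long affine trajectories with small networks, and we show that the embedding is such a trajectory. The lemmata are proved in Section~\ref{s:details}.

\paragraph{Step 1 -- An embedding in tangent coordinates}
Root the tree. Let $v^-$ be the parent of $v$, and let $h_v$ be the distance from the root to $v$. Give each non-root vertex a label $c(v)\in\{0,\dots,k-1\}$, so that siblings have distinct labels and, among the children of each vertex, one with the most descendants has label $0$. A non-zero label at least halves the size of the subtree. So a path from the root contains at most $\log N$ non-zero labels; this is the heavy path decomposition \cite{ST}, used for hyperbolic drawings in \cite{EG}.

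For $R>0$ define $x_v=R+\tau h_v$ and $y_v=e^{-\tau h_v}$. Let $\theta=0$ at the root, and put
\begin{equation}\label{eq:z}
\theta_v=\theta_{v^-}+c(v)\,y_{v^-},\qquad z_v=\big(x_v,\ 2e^{-R}x_v\theta_v\big)\in\R^2\subset\R^d .
\end{equation}
The points $(\theta_v,y_v)$ are the familiar drawing of a tree in the upper half-plane, scaled as in \cite{Sarkar}. The purpose of \eqref{eq:z} is to express this drawing in tangent coordinates with a single product.

\begin{lem}[Additive Error]\label{lem:geom}
If $\tau w_{\min}\ge\ln(2k)$ and $R$ is large enough, then $|D(z_u,z_v)-\tau d_\T(u,v)|\le4\ln k$ for all $u,v\in V$.
\end{lem}

Under \eqref{eq:curv} the hypothesis holds, and the error in $d_\kappa$ is at most $\eps w_{\min}/2$. Thus $v\mapsto E(z_v)$ is a $(1+\eps)$-embedding. It remains one for $\T$ if the $z_v$ are built after increasing each weight by a factor of at most $1+\eps/4$. Indeed, the ratio $d_\kappa/d_\T$ then lies in $[1-\eps/2,\,1+3\eps/4]$, and $1-\eps/2\ge1/(1+\eps)$. We fix $R$ after the weights have been chosen. It remains to compute $v\mapsto z_v$.

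\paragraph{Step 2 -- Replaying affine trajectories}
We describe networks as programs acting on a vector $\xi$ of $O(1)$ real registers. An \emph{instruction of arity $K\ge2$} consists of an affine functional $\ell$, thresholds $t_1<\dots<t_j$ with $j<K$, and affine maps $A_0,\dots,A_j$. It replaces $\xi$ by $A_i\xi$, where $i$ is the number of thresholds that are at most $\ell(\xi)$. A \emph{program} starts with an affine function of the input in one register and zeros in the others, and executes a fixed list of instructions. Its \emph{length} is the number of instructions.

\begin{lem}[Programs Are HNNs]\label{lem:compile}
Suppose that a program of arity $K$ and length $T\ge1$ leaves $z_v$ in two registers on each input $v\in V$, and that its initial affine function involves $n'$ coordinates. Then an HNN of hidden width $O(K)$ and depth $O(T)$, with $O(n'+KT)$ parameters, satisfies $f(v)=E(z_v)$ on $V$.
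\end{lem}

Two subroutines will be used. The second is the bit extraction technique of \cite{BMM,BHLM}.

\emph{Lookup.} Given $t_1<\dots<t_m$ and a register $t\ge t_1$, we can overwrite the other registers with arbitrary constants depending on the last $i$ with $t_i\le t$. This takes $O(1+m/K)$ instructions: treat the thresholds in increasing order, $K-1$ at a time, with $A_0$ the identity.

\emph{Reading.} Suppose that a register, the \emph{tape}, holds $0.\beta_1\beta_2\ldots\in[0,1)$ in binary, and that $G_1,\dots,G_p$ are affine maps of the other registers. We can apply in order those $G_i$ with $\beta_i=1$, and delete the first $p$ bits of the tape, with $O(1+p/\log K)$ instructions. One instruction treats $j\le\lfloor\log K\rfloor$ bits by branching on the dyadic interval of length $2^{-j}$ that contains the tape value. On each such interval the whole update is affine.

\begin{lem}[Replay]\label{lem:replay}
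Let $G_1,\dots,G_p$ be affine maps of $\R^r$, where $r=O(1)$ and $p\ge\log K$. Let $\xi_0,\dots,\xi_M\in\R^r$, $M\ge1$, have first coordinates $a_0<\dots<a_M$. Suppose that each $\xi_j$ with $j\ge1$ is obtained from $\xi_{j-1}$ by applying, in order, a subsequence of $G_1,\dots,G_p$. Then a program of arity $K$ and length
\[
O\Big(\sqrt{Mp/(K\log K)}+p/\log K\Big)
\]
maps $a_j$ to $\xi_j$, exactly, for every $j$.
\end{lem}

The bound does not involve the precision of the $\xi_j$. The division into blocks comes from \cite{Vardi}, and the combination of coarse stored values with bit-coded increments is in the spirit of \cite{Yarotsky}. For $K=2$ the next lemma is essentially the input compression of \cite{Park} followed by the memorization of \cite{Vardi}. We include a proof in order to cover all arities.

\begin{lem}[Indexing]\label{lem:index}
Let $2\le K\le N$. Any function $j:V\to\{0,\dots,2N\}$ is computed by a program of arity $K$ and length $O\big(\sqrt{N\log N/(K\log K)}+\log(nN\Delta)/\log K\big)$.
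\end{lem}

\paragraph{Step 3 -- The embedding is an affine trajectory}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K=2$ when applying Lemma~\ref{lem:compile}.

\step{The bound $O(N)$}
Some $N-1$ or fewer coordinates separate the points of $V$: add them one at a time, each splitting a set of points not yet separated. A generic linear combination of these coordinates is injective on $V$, and one lookup of length $O(N)$ returns $z_v$.

For the other bounds, let $v_0,\dots,v_{2N-2}$ be a depth-first tour of the tree, in which each step goes to a child or to the parent. By Lemma~\ref{lem:index} we first compute, from $v$, an index $j$ with $v_j=v$. The states used below are preceded by a counter $j$, which serves as the first coordinate in Lemma~\ref{lem:replay} and is advanced by one extra affine map.

\step{Part (a)}
For $h,\theta\in\R$ put $x=R+\tau h$, $y=e^{-\tau h}$ and $\Xi(h,\theta)=(x,y,\theta,xy,x\theta)$. Define affine maps of $\R^5$ by
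\begin{align*}
U_a\xi&=\big(\xi_1+\tau a,\ e^{-\tau a}\xi_2,\ \xi_3,\ e^{-\tau a}(\xi_4+\tau a\xi_2),\ \xi_5+\tau a\xi_3\big),\\
S_c\xi&=\big(\xi_1,\ \xi_2,\ \xi_3+c\xi_2,\ \xi_4,\ \xi_5+c\xi_4\big).
\end{align*}
Then $U_a\Xi(h,\theta)=\Xi(h+a,\theta)$ and $S_c\Xi(h,\theta)=\Xi(h,\theta+ce^{-\tau h})$. Attach the state $\Xi(h_v,\theta_v)$ to the vertex $v$. Descending an edge of weight $w$ to a child with label $c$ applies $S_c$ and then $U_w$. Ascending the same edge applies $U_{-w}$ and then $S_{-c}$. Expanding $c$ and $w/w_0$ in binary, every step is a subsequence of the list
\[
(S_{2^i})_{1\le2^i\le N},\qquad(U_{2^iw_0})_{1\le2^i\le W},\qquad(U_{-2^iw_0})_{1\le2^i\le W},\qquad(S_{-2^i})_{1\le2^i\le N}.
\]
This list has $p=\Theta(\log(NW))$ members, and $p\ge\log N$. Lemma~\ref{lem:replay} computes the state of $v$, and $z_v=(\xi_1,2e^{-R}\xi_5)$. For any arity $2\le K\le N$, the whole program has length
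\begin{equation}\label{eq:length}
O\Bigg(\sqrt{\frac{N\log(NW)}{K\log K}}+\frac{\log(nN\Delta W)}{\log K}\Bigg).
\end{equation}
If $\log(NW)\le N$, then $\log(NW)\le\sqrt{N\log(NW)}$, and (a) follows with $K=2$. Otherwise the bound $O(N)$ gives (a).

\step{Part (b): rounding}
Put $w_0=\eps w_{\min}/4$. For an edge of weight $w$, let $b=\lfloor\log(w/w_{\min})\rfloor$ and $m=\lceil w/(2^bw_0)\rceil\le\lceil8/\eps\rceil$, and replace $w$ by $m2^bw_0$. This increases $w$ by a factor of at most $1+\eps/4$, as Step~1 permits. The new weights are integer multiples of $w_0$ and are at most $(5\rho/\eps)w_0$.

If $\rho\le N/\eps$, the program of part (a) gives the result. If $\log\rho\ge N$, the bound $O(N)$ does. So assume $N/\eps<\rho<2^N$; in particular $b<N$. Choose an integer $\ell=O(\log\rho)$ such that all labels and all integer heights $H_v=h_v/w_0$ are less than $2^\ell$.

\step{Part (b): replaying a stack}
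Let $\sigma=0$ at the root. Put $\sigma_v=\sigma_{v^-}$ if $c(v)=0$, and otherwise
\[
\sigma_v=2^{-\ell}H_{v^-}+2^{-2\ell}\big(c(v)+\sigma_{v^-}\big).
\]
The binary expansion of $\sigma_v\in[0,1)$ lists, in words of $\ell$ bits, the pairs $(H_{u^-},c(u))$ for the vertices $u$ with non-zero label on the path from the root to $v$. There are at most $\log N$ such pairs. Attach to $v$ the state $(H,\sigma,t)=(H_v,\sigma_v,0)$, and use the following list of affine maps, with $i\ge0$:
\begin{enumerate}
\item $\sigma\mapsto\sigma+2^i$ for $2^i\le N$, followed by $\sigma\mapsto2^{-2\ell}\sigma+2^{-\ell}H$;
\item $t\mapsto t+2^i$ for $2^i\le\lceil8/\eps\rceil$, followed by $t\mapsto2^{2^i}t$ for $2^i\le N$;
\item $(H,t)\mapsto(H+t,0)$, followed by $(H,t)\mapsto(H-t,0)$;
\item $\sigma\mapsto2^{2\ell}\sigma-2^\ell H$, followed by $\sigma\mapsto\sigma-2^i$ for $2^i\le N$.
\end{enumerate}
A descent uses group 1 if the label is non-zero, builds $t=m2^b$ with group 2, and applies the first map of group 3. An ascent builds the same $t$, applies the second map of group 3, and uses group 4 if the label is non-zero. The list has $p=O(\log(N/\eps))=O(\log\rho)$ members. So Lemma~\ref{lem:replay} computes $(H_v,\sigma_v)$ with $O(\sqrt{N\log(N/\eps)}+\log\rho)$ instructions.

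\step{Part (b): decoding the stack}
Compute $x_v=R+\tau w_0H_v$, use $\sigma_v$ as a tape, and set an accumulator to $0$. Repeat the following $\lfloor\log N\rfloor$ times. Set $t=x_v$. Read $\ell$ bits, multiplying $t$ by $e^{-\tau w_02^i}$ for each non-zero bit of place value $2^i$. Read $\ell$ more bits, adding $2^it$ to the accumulator for each non-zero bit of place value $2^i$.

The round that reads $(H_{u^-},c(u))$ adds $x_v\,c(u)\,y_{u^-}$, and rounds after the end of the list add nothing. By \eqref{eq:z} the accumulator ends at $x_v\theta_v$, which gives $z_v$. This takes $O(\ell\log N)=O(\log\rho\log N)$ instructions, and (b) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Compare Theorems~\ref{thm:lower} and~\ref{thm:main}. For the third row, $\log N\log\rho\le\sqrt{N\log N}$. For the fourth, $\log\rho/\log N\ge N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
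The lower bound is \eqref{eq:depthlower}. For the upper bound, put $L'=L/C_\alpha\ge1$ and $K=\lceil N/L'^2\rceil$. Then $N^{2\alpha}\le K\le N$. By \eqref{eq:length} with $W=1$, the program has length $O_\alpha(L')$, with a constant that does not depend on $C_\alpha$. If $C_\alpha$ is large enough, Lemma~\ref{lem:compile} gives depth at most $L$ and $O_\alpha(n+KL')=O_\alpha(N/L)$ parameters.
\end{proof}

\subsection{Details on the Proof of the Upper-Bound}\label{s:details}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
Fix $u\ne v$ and let $R\to\infty$. Then $\|z_v\|=x_v+o(1)$, and the angle between $z_u$ and $z_v$ is $2e^{-R}(|\theta_u-\theta_v|+o(1))$. Let $a$ be the last common ancestor of $u$ and $v$, so that $e^{\tau d_\T(u,v)}=y_a^2/(y_uy_v)$. By \eqref{eq:cos},
\[
2\cosh D(z_u,z_v)\longrightarrow\frac{y_u^2+y_v^2+(\theta_u-\theta_v)^2}{y_uy_v}=e^{\tau d_\T(u,v)}\,\Gamma,
\qquad\Gamma:=\frac{y_u^2+y_v^2+(\theta_u-\theta_v)^2}{y_a^2}.
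\]
The quantity $y$ shrinks by a factor of at least $2k$ along each edge. So, if the path from $a$ to $v\ne a$ begins with a child of label $c$, then
\[
0\le\frac{\theta_v-\theta_a}{y_a}-c\le(k-1)\sum_{i\ge1}(2k)^{-i}<\frac12 ,
\]
and likewise for $u$. Hence $|\theta_u-\theta_v|\le ky_a$ and $\Gamma\le k^2+2$. If $a\in\{u,v\}$, then $\Gamma\ge1$. Otherwise the two labels differ, so $|\theta_u-\theta_v|\ge y_a/2$ and $\Gamma\ge1/4$.

Since $e^D\le2\cosh D\le2e^D$, the limit of $D(z_u,z_v)-\tau d_\T(u,v)$ lies in $[-\ln8,\ln(k^2+2)]$. This interval is contained in $[-3\ln k,3\ln k]$ because $k\ge2$. As $V$ is finite, one large $R$ works for all pairs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compile}]
Write $t_+=\operatorname{ReLU}(t)$, and carry each register $t$ through the network as the two neurons $t_+$ and $(-t)_+$. The first layer needs $O(n'+1)$ parameters. Since $V$ is finite, only finitely many register values occur.

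Consider one instruction. For small enough $\eta>0$, on all values that occur, the indicator $\beta_i$ of $\ell(\xi)\ge t_i$ equals
\[
\big((\ell(\xi)-t_i)/\eta+1\big)_+-\big((\ell(\xi)-t_i)/\eta\big)_+ .
\]
For $\beta\in\{0,1\}$ and $|t|\le M$ we have $\beta t=(t+M(2\beta-1))_+-M\beta$. Apply this, with $M$ large, to each coordinate in
\[
A_0\xi+\sum_{i=1}^j\beta_i\,(A_i\xi-A_{i-1}\xi),
\]
which is the result of the instruction. One layer computes the threshold neurons, a second computes the $\beta_i$ and the product neurons, and a third stores the new registers. These layers have width $O(K)$ and $O(K)$ non-zero parameters. The final readout is linear, with zeros in coordinates $3,\dots,d$. Lemma~\ref{lem:mlp} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:replay}]
Let $B=\lceil\sqrt{M\log K/(Kp)}\rceil$. Describe each step by the $p$ bits that specify its subsequence, and describe steps beyond $M$ by zeros. On input $a_j$, a lookup with thresholds $a_0,a_B,a_{2B},\dots$ finds the $i$ with $iB\le j<(i+1)B$. It loads $\xi_{iB}$ into a working copy and an output copy. It also loads a tape containing the $Bp$ bits of steps $iB+1,\dots,iB+B$.

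Now repeat the following $B$ times. Read $p$ bits, applying the selected maps to the working copy. If the input is at least the first coordinate of the working copy, overwrite the output copy with the working copy.

After $t$ rounds the working copy is $\xi_{\min\{iB+t,M\}}$. Since the first coordinates increase strictly, the final output is $\xi_j$. The length is $O(1+M/(BK)+Bp/\log K)$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:index}]
Translate and rescale $V$ so that it contains $0$ and its least non-zero $\ell_\infty$-distance is $1$; this can be absorbed in the initial affine function. Then $\|v\|_\infty\le\sqrt n\Delta$ on $V$. For $\zeta$ uniform in $[0,1]^n$, put $t_v=\langle\zeta,v\rangle+n^{3/2}\Delta$. Then $t_v\in[0,2^q)$ for an integer $q=O(\log(2n\Delta))$.

Let $\ell=\lceil\log(2N^2)\rceil$. For $u\ne v$, condition on all coordinates of $\zeta$ but one in which $u$ and $v$ differ by at least $1$. Then $t_u-t_v$ is uniform on an interval of length at least $1$, so it is within $2^{-\ell}$ of an integer with probability at most $4\cdot2^{-\ell}$. By a union bound, some $\zeta$ avoids all these events. For this $\zeta$, the integers $a(v)=\lfloor2^\ell(t_v-\lfloor t_v\rfloor)\rfloor$ are distinct. A program computes $a(v)$ by starting with the tape $2^{-q}t_v$, discarding $q$ bits and reading the next $\ell$. This takes $O((q+\ell)/\log K)$ instructions.

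Finally, sort the pairs $(a(v),j(v))$ by their first coordinate. Both coordinates have at most $\ell$ bits. So each pair is obtained from its predecessor by a subsequence of a fixed list of $2\ell+1$ affine maps: reset to zero, then add a power of two to either coordinate. Lemma~\ref{lem:replay} maps $a(v)$ to $j(v)$ within the stated length.
\end{proof}

\section{Conclusion}\label{s:conclusion}

On pointclouds of fixed dimension and polynomial aspect ratio, $\Theta(\sqrt{N\log N})$ parameters are necessary and sufficient for an HNN to represent every combinatorial latent tree almost isometrically. We have also found the exact order of the dependence on the input dimension, the aspect ratio, the accuracy and, in the range of Theorem~\ref{thm:depth}, the depth.

Three limitations remain. For weight ratios between $2^{\sqrt{N/\log N}}$ and $N^N$, our bounds can differ by a factor of order $\log^2N$. Like the networks of \cite{KHS}, ours use real weights of unrestricted precision, and we make no claim that training finds them. Finally, the lower bounds concern the model of Definition~\ref{def:hnn}. Architectures whose charts do not cancel between layers inherit the upper bounds whenever they contain this model, but they might need fewer parameters.

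\end{document}
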